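# The Price of Public State: Private Linear Queries under Deletions with Few Secret Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private database system is easier to use and to audit when it hides nothing but the data. UniTraX showed that per-record budgets can be enforced this way, even while records are added and removed. It left open what public state costs in accuracy.

We determine this cost for systems that read only the current database, publish as much as they like, and carry $S$ secret bits from one batch of updates to the next. For every fixed workload of linear queries on a finite domain, every assignment of budgets in $(0,1]$ and every $S$, we characterize the optimal root-mean-square Euclidean error under approximate differential privacy. The characterization is an explicit formula in the Kolmogorov widths of the workload. It is tight up to polylogarithmic factors in the error and in $S$. For example, on long streams over large grids, secret state polynomially improves halfspace counting in one and two dimensions, but not in any fixed higher dimension. Under pure differential privacy, a system without secret state cannot beat the all-zero answer by more than a constant factor on long streams.

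## 1 Introduction

Systems for differential privacy (DP) usually protect more than their database. They also hold exact intermediate results, noise to be reused, or the remaining budgets of their users. Analysts cannot inspect this state, and it may describe people whose records have been erased.

UniTraX, due to Munz et al. [17], has no such state. It charges queries to regions of the parameter space, so everything it remembers can be shown to the analyst. Its privacy theorem permits arbitrary batches of insertions and deletions. The aim of that work is to get as much utility as possible from individual budgets while keeping the analyst fully informed. This raises the question of how much utility *any* system can offer on these terms.

Without deletions, public state costs nothing (Sect. 2). With deletions and unlimited secret state, linear queries are about as easy as on a static database [21]. The known methods, however, measure how the database has *changed*. A system that remembers nothing secret can only measure the surviving records again, and these records pay each time.

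This paper determines the resulting loss, and the amount of secret state that removes it, for each linear workload. Suppose for now that all budgets equal 1, that the database never holds more than $N$ records, and that there are $T$ update batches. Each possible record contributes a vector to the workload's answer. Let $w_s$ be the least radius such that all these vectors lie within that radius of one subspace of dimension less than $s$. Up to polylogarithmic factors in the error and in $S$, the optimal root-mean-square error under approximate DP is

$$\max_{1\le s\le N}\ \sqrt{s}\,w_s\cdot\begin{cases}1& s\le S,\\ \min\{\sqrt T,\ (N/s)^{1/3}\}& s>S.\end{cases}$$

Thus the workload splits into scales, and scale $s$ contributes $\sqrt s\,w_s$ to the static error. About $s$ secret bits preserve this contribution under deletions. Substantially fewer bits do essentially nothing for that scale, however they are used.

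We make three contributions.

1. A lower bound for every system with $S$ secret bits. The system may be nonlinear, biased and computationally unbounded, and its public memory is unlimited.
2. A matching system for per-record budgets in $(0,1]$. Its error depends on the largest database present at one time, regardless of how many records pass through.
3. A proof that under UniTraX's pure guarantee, public state and deletions together force trivial error on long streams, for every workload.

Section 2 compares system models and Sect. 3 explains the ideas. Section 4 states the theorems and proves the lower bounds, and Sect. 5 gives the construction. Section 6 evaluates the formula on standard workloads. Sections 7 and 8 cover related work and open questions.

## 2 System Comparison

Consider a registry of at most $n$ patients, each with budget $\varepsilon\le1$, where $\varepsilon n\ge1$. Patients join and withdraw, and a withdrawn record is erased. Bob wants the number of registered patients on each of $T$ days. Figure 1 shows the best error available to him. Tildes hide polylogarithmic factors.

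| Secret state | Guarantee | Optimal error |
|---|---|---|
| none (as in UniTraX) | pure DP | $\Theta(\min\{n,\ T/\varepsilon\})$ |
| none | approximate DP | $\tilde\Theta(\min\{(n/\varepsilon^2)^{1/3},\ \sqrt T/\varepsilon\})$ |
| a large enough polylogarithmic number of bits | approximate DP | $\tilde\Theta(1/\varepsilon)$ |

**Fig. 1.** Tracking one count under deletions. The first two rows follow from Theorems 1 and 2. The last is attained by tree aggregation [3, 8].

**UniTraX.** Bob can spend $\varepsilon/T$ per day, which gives error $O(T/\varepsilon)$. Fresh budgets of new patients do not help him learn how many old patients remain. Theorem 2 shows that no other pure system with public state does substantially better.

**Tree Aggregation.** The system secretly keeps exact counts from a few earlier days and releases noisy differences. A patient who is present on both days cancels out of a difference and pays nothing for it.

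**Append-Only Systems.** If records are timestamped and never deleted, the current database determines all earlier ones. Any system can then be simulated without secret state, by sampling each output from its conditional distribution given the databases and outputs so far. The cost we study therefore comes from deletions.

**Our System.** With no secret bits, our system tests each day whether enough records have left to justify a new measurement. Only successful tests and measurements are charged. Given secret bits, it applies tree aggregation to the widest directions of the workload.

## 3 Design Overview

**Threat Model.** The analyst sees all public state, may have arbitrary side information and is computationally unbounded. The database, the $S$ secret bits and the working memory used within one step are hidden. Working memory is erased after the step. A random seed that is kept for later counts towards $S$.

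**Goals.** The system must respect each record's budget over the whole stream. After every update it must answer a workload that is fixed in advance.

**Design.** We split the answer space into logarithmically many orthogonal parts. A typical part has dimension about $s$, and records contribute vectors of length at most $w_s$ to it. Parts that fit in the secret state use tree aggregation.

For the other parts, we group records by arrival time, so that each group only shrinks. A public clock estimates how much of a group has left. The system takes frequent measurements with large noise and rare measurements with small noise. Few records leave between two frequent measurements, and this constraint lets us remove most of the noise from their difference.

**Why This Is Optimal.** Informally, place $N/s$ records on each of $s$ points. Keeping every count within $a$ while the records leave takes about $N/(sa)$ measurements. A record that stays takes part in all of them, which forces noise of order $\sqrt{N/(sa)}$. Hence $a$ is at least about $(N/s)^{1/3}$.

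Secret state can defeat this argument by correlating errors across time. We show that with far fewer than $s$ bits, some count has only weak dependence between its past and its future. The dependence is still too large to sum over all time steps. We therefore combine the errors along a binary tree and clip at every node, so that only logarithmically many levels of dependence add up. The resulting statistic detects a record that stays.

## 4 Formal Description and Lower Bounds

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. Information is measured in nats.

### 4.1 Formal Model

**Database.** The parameter space $X$ is finite. As in UniTraX, each point $x$ determines its initial budget $b(x)$. We assume $b(x)\in(0,1]$ and write $b_{\min}$ for the smallest budget.

A *stream* of length $T$ is a finite multiset of records $(x,t_{\rm in},t_{\rm out})$ with $1\le t_{\rm in}<t_{\rm out}\le T+1$. The database $D_t$ is the multiset of pairs $(x,t_{\rm in})$ of the records with $t_{\rm in}\le t<t_{\rm out}$. Any number of records may arrive or leave in one step. Proposition 1 treats records with unique keys.

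The *mass* of a database is the sum of its records' budgets. A stream is *$N$-bounded* if every $D_t$ has mass at most $N$. With uniform budgets $\varepsilon$, a limit of $n$ records means $N=\varepsilon n$.

**Workload.** A workload is a map $q:X\to\mathbb R^k$. Its answer $Q(D)$ is the sum of $q(x)$ over the records of $D$.

**System.** At time $t$, a system with $S$ secret bits draws a pair $(Y_t,M_t)$ from a distribution determined by $(t,D_t,Y_{<t},M_{t-1})$. The secret state $M_t$ lies in $\{0,1\}^S$, and $M_0$ is fixed. The public message $Y_t$ may have any size and includes an answer $y_t\in\mathbb R^k$. We call $Y=(Y_1,\dots,Y_T)$ the *transcript*.

**Definition 1 (Privacy).** *A system is $\delta$-private if, for any two streams $\sigma,\sigma'$ that differ by the presence of one record at a point $x$, and for every event $O$,*
$$\Pr\nolimits_\sigma[Y\in O]\le e^{b(x)}\Pr\nolimits_{\sigma'}[Y\in O]+\delta\,b(x).$$

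With uniform budgets this is $(\varepsilon,\varepsilon\delta)$-DP. An analysis running on UniTraX has $S=0$ and $\delta=0$.

**Definition 2 (Error).** *The error of a system is the supremum of $(\mathbb E\|y_t-Q(D_t)\|_2^2)^{1/2}$ over all $N$-bounded streams and all $t\le T$. The infimum of the error over $\delta$-private systems with $S$ secret bits is $\mathrm{Err}(S)$.*

### 4.2 The Trade-off and Its Formalization

Put $a_x=q(x)/b(x)$. The Kolmogorov widths of these vectors are
$$w_s=\min_{\dim V<s}\ \max_{x\in X}\ \mathrm{dist}(a_x,V),\qquad s=1,2,\dots,$$
where $V$ ranges over linear subspaces of $\mathbb R^k$. In particular, $w_1=\max_x\|a_x\|$. For real $S\ge0$, define the following maximum over integers $s$:
$$\Phi(S)=\max_{1\le s\le N}\ \sqrt{s}\,w_s\cdot\begin{cases}1& s\le S,\\ \min\{\sqrt T,\ (N/s)^{1/3}\}& s>S.\end{cases}$$
Let $\Lambda=\ln\big(2NT|X|/(\delta b_{\min})\big)$. From now on, tildes hide factors $\Lambda^{O(1)}$.

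**Theorem 1 (Secret state and error).** *For every workload on a finite $X$ with budgets in $(0,1]$, and all $N\ge1$, $T\ge1$, $S\ge0$ and $0<\delta\le1/100$,*
$$c\,\Phi\big(CS\log_2^4(2T)\big)\ \le\ \mathrm{Err}(S)\ \le\ \Lambda^{C}\,\Phi\big(S/(C\Lambda^2)\big).$$

The case $S=0$ can be stated without widths. Let $\mathrm{Stat}(s)$ be the optimal error on a static database of mass at most $s$, which is the case $T=1$, $N=s$.

**Corollary 1 (Price of public state).** *Under the same assumptions, if $T\ge N$ then*
$$\mathrm{Err}(0)=\tilde\Theta\Big(\max_{1\le s\le N}(N/s)^{1/3}\,\mathrm{Stat}(s)\Big).$$

*Proof.* Theorem 1 with $T=1$ gives $\mathrm{Stat}(s)=\tilde\Theta(\max_{s'\le s}\sqrt{s'}\,w_{s'})$. Substitute this and exchange the maxima to obtain $\Phi(0)$. ∎

Public state is therefore free, up to logarithms, exactly when $\mathrm{Stat}(s)/s^{1/3}$ is close to its maximum at $s=N$. Pure DP behaves differently.

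**Theorem 2 (Pure privacy).** *Let $\delta=0$ and $N\ge1$. For every workload, $\mathrm{Err}(0)\ge c\,w_1\min\{N,T\}$.*

Always answering zero has error at most $w_1N$, so Theorem 2 is tight for $T\ge N$.

### 4.3 Proofs of the Lower Bounds

We first find points whose counts can be recovered from the answer. We use this case of the restricted invertibility theorem [22]. If $\Pi$ is an orthogonal projection of rank $p$ on $\mathbb R^s$, there is a set of at least $\lfloor p/4\rfloor$ coordinates such that $\|\Pi z\|^2\ge\frac{p}{4s}\|z\|^2$ for all $z$ supported on that set.

**Lemma 1.** *If $w_s>0$, there are points $x_1,\dots,x_r$ with $s/16\le r\le s$ such that $\|\sum_iz_ia_{x_i}\|\ge\frac{w_s}4\|z\|$ for all $z\in\mathbb R^r$.*

*Proof.* For $s<16$, take one vector of length $w_1\ge w_s$.

Otherwise choose $s$ of the vectors $a_x$ whose Gram matrix $G$ has the largest determinant. This determinant is positive because $w_s>0$. By maximality, each chosen vector is at least as far from the span of the other $s-1$ as any $a_x$ is. Its distance from that span is thus at least $w_s$, so $(G^{-1})_{ii}\le w_s^{-2}$.

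Taking the trace, at least $s/2$ eigenvalues of $G^{-1}$ are at most $2w_s^{-2}$. Hence $G\succeq\frac12w_s^2\,\Pi$ for a projection $\Pi$ of rank at least $s/2$. Restricted invertibility gives at least $\lfloor s/8\rfloor\ge s/16$ coordinates on which $z^\top Gz\ge w_s^2\|z\|^2/16$. ∎

The next lemma is the core of the argument. Let $K=2^\ell$ with $\ell\ge1$. A *block* is a dyadic interval of $\{1,\dots,K\}$. A block $B$ with $|B|\ge2$ has halves $B_0$ and $B_1$. We write $\mathbf 1$ for the all-ones vector.

**Lemma 2 (Shift test).** *Let $U=(U_1,\dots,U_K)$ be a random vector with finite support, and let $W$ be another random variable. Put $I_B=I(U_{B_0};U_{B_1}\mid W)$. Suppose that*
$$\sum_t\mathbb E\,\mathrm{Var}(U_t\mid W)\le\frac{K^2}{1600},\qquad \sum_{|B|\ge2}|B|\,I_B\le\frac{\ell K}{(200\ell)^4}.$$
*Then some test accepts $(W,U)$ with probability at most $0.02$ and accepts $(W,U+\mathbf 1)$ with probability at least $0.97$.*

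*Proof.* Put $\theta_B=\sqrt{\ell K|B|}$, and let $\mathrm{clip}_B$ truncate to $[-2\theta_B,2\theta_B]$. Define functions of $z\in\mathbb R^K$, which also depend on $W$, from the leaves upwards:
$$V_{\{t\}}(z)=z_t-\mathbb E[U_t\mid W],\qquad V_B=F_{B_0}+F_{B_1}\quad(|B|\ge2),$$
$$F_B(z)=\mathrm{clip}_B(V_B(z))-\mathbb E[\mathrm{clip}_B(V_B(U))\mid W].$$
The function $F_B$ depends only on $W$ and the coordinates in $B$. It satisfies $|F_B|\le4\theta_B$, $\mathbb E[F_B(U)\mid W]=0$ and $\mathbb EF_B(U)^2\le\mathbb EV_B(U)^2$.

*Second moments.* The product $F_{B_0}F_{B_1}$ has absolute value at most $8\ell K|B|$. Its mean would be zero if the two halves of $U_B$ were independent given $W$. Pinsker's and Jensen's inequalities therefore give
$$|\mathbb E\,F_{B_0}(U)F_{B_1}(U)|\le16\,\ell K|B|\sqrt{I_B/2}\le12\,\ell K|B|\sqrt{I_B}.$$
Since $\sum_{|B|\ge2}|B|=\ell K$, Cauchy–Schwarz gives $\sum_{|B|\ge2}|B|\sqrt{I_B}\le\ell K/(200\ell)^2$. Expanding the squares level by level, we obtain for every $j\le\ell$
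$$\sum_{|B|=2^j}\mathbb EV_B(U)^2\ \le\ \frac{K^2}{1600}+\frac{24\,\ell^2K^2}{(200\ell)^2}\ \le\ \frac{K^2}{800}.\tag{1}$$
Let $F$ be the function $F_B$ at the root. By Chebyshev's inequality, $\Pr[|F(U)|\ge K/4]\le0.02$.

*Effect of a shift.* Call $B$ *bad* if $|V_B(U)|>\theta_B$. By (1) and Chebyshev's inequality, the expected total length of bad blocks is at most
$$(\ell+1)\frac{K^2}{800\,\ell K}\le\frac K{400}.$$
So with probability at least $0.995$, at least $K/2$ leaves lie in no bad block.

Now replace $U$ by $U+\mathbf 1$ and keep $W$ fixed. Clipping is monotone and 1-Lipschitz, so $V_B$ and $F_B$ increase by amounts in $[0,|B|]$. Also $|B|\le\theta_B$. If $B$ is not bad, neither value of $V_B$ is clipped, and $F_B$ increases exactly as much as $V_B$. By induction up the tree, $F(U+\mathbf 1)-F(U)$ is at least the number of leaves in no bad block.

The test that accepts when $F(z)\ge K/4$ has both required properties. ∎

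**Proof of the Lower Bound in Theorem 1.** Fix a $\delta$-private system with $S$ secret bits and error $\alpha$. Fix $s\le N$ with $w_s>0$, and take $x_1,\dots,x_r$ from Lemma 1. All records below arrive at time 1.

A *unit* at $x_i$ consists of $\lfloor1/b(x_i)\rfloor$ records at $x_i$ that leave together. Its mass lies in $[1/2,1]$. Applying Definition 1 once per record shows that streams differing by one unit satisfy
$$\Pr\nolimits_\sigma[Y\in O]\le e\,\Pr\nolimits_{\sigma'}[Y\in O]+0.03.\tag{2}$$

Suppose the database holds $z_i$ units at $x_i$. By Lemma 1, the linear map from $z$ to the true answer has least singular value at least $w_s/8$. Its pseudoinverse turns $y_t$ into an estimate $\hat z$ with
$$\sum_i\mathbb E(\hat z_i-z_i)^2\le r\kappa^2,\qquad\text{where }\kappa=\frac{8\alpha}{\sqrt r\,w_s}.\tag{3}$$
Since $\alpha\ge\kappa\sqrt s\,w_s/32$, it suffices to bound $\kappa$ from below.

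*Step 1: the static bound.* Draw $z$ uniformly from $\{0,1\}^r$, and guess $z_i$ by comparing $\hat z_i$ with $1/2$. Let $p_0$ and $p_1$ be the error probabilities given $z_i=0$ and $z_i=1$. By (2), $1-p_1\le ep_0+0.03$, so $p_0+p_1\ge1/3$. Thus $\kappa^2\ge1/24$.

It remains to show $\kappa\ge c\min\{\sqrt T,(N/s)^{1/3}\}$ when $s>CS\log_2^4(2T)$. If $\min\{T,(N/(101s))^{2/3}\}<2$, this follows from Step 1. Otherwise let $K=2^\ell$ be the largest power of two not exceeding that minimum. We show that $\kappa^2>K/4800$.

*Step 2: a random stream.* Put $g=\lceil100\sqrt K\rceil$. For $t\le K$ and $i\le r$, draw $U_t^i$ independently from
$$p(u)=\tfrac2g\sin^2(\pi u/g),\qquad u=1,\dots,g-1.$$
At time $t\le K$, the point $x_i$ holds $(K-t)g+U_t^i$ units. After time $K$ the database is empty. The counts decrease in $t$, so they define a stream.

Replacing $U^i$ by $U^i+\mathbf 1$ adds exactly one unit, which is present at times $1,\dots,K$. Both streams have mass at most $rKg\le101sK^{3/2}\le N$.

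Summing the identity $\sin((u-1)\phi)+\sin((u+1)\phi)=2\cos\phi\,\sin(u\phi)$ against $\sin(u\phi)$, with $\phi=\pi/g$, gives $\sum_u\sqrt{p(u)p(u+1)}=\cos(\pi/g)$. Bounding total variation by Hellinger affinity,
$$d_{\rm TV}(U^i,U^i+\mathbf 1)\le\sqrt{1-\cos^{2K}(\pi/g)}\le\pi\sqrt K/g\le0.04.\tag{4}$$

*Step 3: little information crosses any time.* Write $U_{\le t}$ and $U_{>t}$ for the variables of all $r$ points up to and after time $t$. Each $D_t$ is determined by $U_t$ alone. Therefore $(U_{>t},Y_{>t})$ is generated from $(Y_{\le t},M_t)$ and fresh randomness, and
$$I(U_{\le t};U_{>t}\mid Y)\le I(U_{\le t};U_{>t},Y_{>t}\mid Y_{\le t})\le I(U_{\le t};M_t\mid Y_{\le t})\le S.$$
By the chain rule in both arguments, the left side equals
$$\sum_{i,j}I\big(U^i_{\le t};U^j_{>t}\mid Y,\ U^{<i}_{\le t},\ U^{<j}_{>t}\big).$$
Keep only the terms with $i=j$, and put $W_i=(Y,U^1,\dots,U^{i-1})$. Then
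$$\sum_iI(U^i_{\le t};U^i_{>t}\mid W_i)\le S\qquad\text{for every }t<K.\tag{5}$$
The variable $W_i$ is the same for all $t$, as Lemma 2 requires.

*Step 4: the attack.* Suppose $\kappa^2\le K/4800$. Put $I_B^i=I(U^i_{B_0};U^i_{B_1}\mid W_i)$. Using (3) at every time and (5) at the midpoint of every block,
$$\sum_i\sum_t\mathbb E\,\mathrm{Var}(U_t^i\mid W_i)\le rK\kappa^2,\qquad\sum_i\sum_{|B|\ge2}|B|\,I_B^i\le\ell KS.$$
By Markov's inequality, some $i$ has inner sums at most $3K\kappa^2$ and $3\ell KS/r$. For a suitable $C$ we have $r\ge3(200\ell)^4S$. So Lemma 2 applies to $(U^i,W_i)$.

Let $W_i^+$ be the observation obtained when the stream is built from $U^i+\mathbf 1$. Condition on all the variables $U$ and apply (2), and then apply (4). This gives
$$0.97\le\Pr[\text{accept }(W_i,U^i+\mathbf 1)]\le e\,\Pr[\text{accept }(W_i^+,U^i+\mathbf 1)]+0.03\le e\,(0.02+0.04)+0.03,$$
which is false. Hence $\kappa^2>K/4800$. ∎

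**Proof of Theorem 2.** For $T<4$, use Step 1 with $s=1$. Otherwise take a point $x$ with $\|a_x\|=w_1>0$, and put $m=\lfloor\min\{N,T/4\}\rfloor$. Let $\sigma_t$ be the stream that holds $m$ units at $x$ before time $t$ and nothing from time $t$ on. Thus $\sigma_1$ is empty and $\sigma_{T+1}$ is always full.

The answers on the full and empty databases are at distance at least $mw_1/2$. If the error is at most $mw_1/8$, choosing the answer nearer to $y_t$ is wrong with probability at most $1/4$.

The history $Y_{<t}$ has the same law under $\sigma_t$ and $\sigma_{T+1}$. Averaged over this law, the distributions of $Y_t$ on the full and empty databases are therefore at total variation distance at least $1/2$. Because $S=0$, these two distributions are also the conditional laws of $Y_t$ under $\sigma_{T+1}$ and $\sigma_1$.

By the chain rule and Pinsker's inequality, the transcript under $\sigma_{T+1}$ has KL divergence at least $T/2$ from the transcript under $\sigma_1$. Pure privacy bounds this divergence by $m\le T/4$, a contradiction. ∎

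A UniTraX database is a set, so equal rows must be told apart by some key column. Keys from an unbounded range do not help the system.

**Proposition 1.** *Both lower bounds also hold if records carry distinct keys from $\mathbb N$ that the system can read, provided that each $Y_t$ ranges over a finite set.*

*Proof.* Order the pairs $(x,t_{\rm in})$. A set of $m$ keys turns a keyless database of size $m$ into a keyed one, by assigning the keys in increasing order. Color the set by the resulting transition probabilities, rounded to precision $1/j$, for all times, histories, secret states and databases of size $m$ and mass at most $N$.

There are finitely many colors, and $m\le N/b_{\min}$. Ramsey's theorem gives an infinite set of keys on which the color depends only on $m$. Using its first $m$ keys defines a keyless system.

Given two neighboring $N$-bounded streams, assign their records keys from this set in order of $(x,t_{\rm in})$. The transition probabilities of the keyed and keyless systems then agree within $1/j$. A subsequential limit as $j\to\infty$ is a keyless system with the same $S$ and the same error and privacy guarantees on $N$-bounded streams. The proofs above use no other streams. ∎

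## 5 Construction

We now prove the upper bound in Theorem 1. Put $L=\ln(1/\delta)\ge4$.

**Budget Accounting.** The system is a bounded sequence of operations, each chosen from the public transcript. An operation uses a function $f$ of the stream that changes by at most $b(x)$ in norm when a record at $x$ is added. It also has a scale $\nu\ge8L$. There are two kinds.

- A *measurement* releases $f+\mathcal N(0,\nu^2I)$. Its charge is $\nu^{-2}$.
- A *test* has real $f$ and releases one bit. It *fires* with probability $e^{f/\nu}/(1+e^{f/\nu})$. Its charge is $\nu^{-2}$ if it fires, and zero otherwise.

A record is charged only for operations whose $f$ it can affect. The next lemma adapts known accounting ideas [5, 12, 16] to Definition 1.

**Lemma 3.** *If every record's total charge is at most $1/(64L^2)$ on every transcript, then the system is $\delta$-private.*

*Proof.* Fix neighbors $\sigma,\sigma'$ whose differing record has budget $b$, and put $\lambda=L/b\ge1$. Consider an operation that this record can affect, and put $y=L/\nu\le1/8$. Let $R$ be the likelihood ratio of its outcome under $\sigma$ and $\sigma'$. We claim that under $\sigma$, given the past,
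$$\mathbb E\big[R^\lambda e^{-8L^2\cdot\text{charge}}\big]\le1.\tag{6}$$

For a measurement, $\mathbb ER^\lambda\le\exp(\lambda(\lambda+1)b^2/(2\nu^2))\le e^{y^2}$, which suffices.

For a test, let $p$ be the firing probability under $\sigma$, and put $\Delta=(f(\sigma)-f(\sigma'))/\nu$. Then $\lambda|\Delta|\le y$. The ratio is $R_0=1-p+pe^{-\Delta}$ if the test does not fire, and $R_0e^\Delta$ if it does. The left side of (6) is
$$R_0^\lambda\big(1-p+pe^{\lambda\Delta-8y^2}\big)\le\exp\Big(p\big[\lambda(e^{-\Delta}-1)+e^{\lambda\Delta-8y^2}-1\big]\Big).$$
We have $|\lambda\Delta-8y^2|\le2y$, and $e^z-1\le z+z^2$ for $|z|\le1$. So the bracket is at most $\lambda\Delta^2-8y^2+4y^2\le0$. This proves (6).

Let $Z$ be the log-likelihood ratio of the whole transcript. Iterating (6) gives $\mathbb E_\sigma e^{\lambda Z}\le e^{1/8}$. Hence
$$\Pr\nolimits_\sigma[O]-e^b\Pr\nolimits_{\sigma'}[O]\le\mathbb E_\sigma(1-e^{b-Z})_+\le\frac{\mathbb E_\sigma e^{\lambda(Z-b)}}{\lambda}\le\frac{e^{1/8}\delta b}{L}\le\delta b.\qquad∎$$

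Set $\rho=c\Lambda^{-5}$ for a small constant $c$. Every scale used below is at least $\rho^{-1/2}\ge8L$.

The next two lemmas take vectors $v_x\in\mathbb R^d$ of norm at most 1. They track $v(D)=\sum b(x)v_x$, where the sum is over the records of $D$. Error bounds refer to $N$-bounded streams, and charge bounds hold on all streams.

**Tracking with Secret State.** This part is tree aggregation [3, 8] with finite registers.

**Lemma 4.** *With $O(d\Lambda^2)$ secret bits, $v(D_t)$ can be tracked with error $\tilde O(\sqrt d)$ and charge $O(\Lambda\rho)$ per record.*

*Proof.* Round each coordinate of $b(x)v_x$ towards zero to a multiple of $1/\lceil N/b_{\min}\rceil$. Call the resulting sum $\bar v(D)$. On databases of mass at most $N$, it is within 1 of $v(D)$ in each coordinate.

For each dyadic time interval $(t',t]$, measure $\bar v(D_t)-\bar v(D_{t'})$ at time $t$ with $\nu^2=1/\rho$, where $D_0$ is empty. A record affects at most two intervals of each length, which gives the charge bound.

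Publish the measurements only modulo $\Omega=8\lceil N\rceil$ in each coordinate. This is post-processing. It can be carried out from one stored residue of $\bar v(D_{t'})$ per interval length, which takes $O(d\Lambda^2)$ bits in total.

To decode, take the representative nearest zero. Each true coordinate has absolute value at most $2N\le\Omega/4$. So noise smaller than $\Omega/4$ causes no wrap-around, and in all cases the decoded error is at most three times the noise. Summing the $O(\Lambda)$ intervals that partition $(0,t]$ gives the error bound. ∎

**Tracking with Public State.**

**Lemma 5.** *With no secret bits, $v(D_t)$ can be tracked with charge $O(\Lambda^2\rho)$ per record and error*
$$\tilde O\Big(\min\big\{\sqrt{Td},\ N^{1/3}d^{1/6},\ \sqrt N\big\}\Big).$$

*Proof.* Measuring $v(D_t)$ at every time with $\nu^2=T/\rho$ gives the first bound. We now obtain the other two.

*Cohorts.* For each dyadic interval $I\subseteq[1,T]$, the *cohort* of $I$ consists of the current records that arrived during $I$. We track it from time $\max I$ on, when it can only shrink. Each record belongs to $O(\Lambda)$ cohorts, and each $D_t$ is a disjoint union of $O(\Lambda)$ tracked cohorts. It therefore suffices to track one cohort $A_t$, from its start time $t_*$, with charge $O(\Lambda\rho)$.

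*The clock.* Let $z_t=N-\mathrm{mass}(A_t)$. On an $N$-bounded stream, $z_t$ is nondecreasing and lies in $[0,N]$. Put $m=N^{1/3}$ and $\Gamma=\lceil N^{2/3}\rceil$.

Keep a public integer $\gamma$, initially zero. At each time, while $\gamma<\Gamma$, run a test with $f=z_t-(\gamma+1)m$ and $\nu^2=\Gamma/\rho$. If it fires, increment $\gamma$ and repeat. Otherwise stop until the next time. Let $\gamma_t$ be the value reached at time $t$. At most $\Gamma$ tests ever fire, so the clock's charge is at most $\rho$.

There are at most $T+\Gamma$ tests. Put
$$h=\sqrt{\Gamma/\rho}\,\ln\big(4N^2(T+\Gamma)\big)=\tilde O(N^{1/3}).$$
With probability at least $1-1/(4N^2)$, every test with $f>h$ fires and no test with $f<-h$ does. We then call the clock *good*. A good clock satisfies
$$\gamma_tm-h\le z_t\le(\gamma_t+1)m+h.\tag{7}$$
The left inequality follows from the last firing test, if any, and the monotonicity of $z_t$. The right one follows from the test that did not fire at time $t$, or from $z_t\le\Gamma m$ if $\gamma_t=\Gamma$.

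*Measurements.* Let $J$ be the least integer with $2^J>\Gamma$. For $0\le j\le J$, call $t$ a *$j$-checkpoint* if $t=t_*$ or $\lfloor\gamma_t/2^j\rfloor\ne\lfloor\gamma_{t-1}/2^j\rfloor$. There are at most $2^{J-j}$ such times. Every $(j+1)$-checkpoint is also a $j$-checkpoint.

At each $j$-checkpoint, measure $v(A_t)$ with $\nu_j^2=2^{J-j}/\rho$, and call the result $G_j(t)$. Each level has charge at most $\rho$. The total charge is at most $(J+2)\rho$, and all operations use only $D_t$ and the transcript.

*Answers.* At time $t$, let $t_j$ be the latest $j$-checkpoint. Define
$$u_J=v(A_{t_J}),\qquad u_j=v(A_{t_j})-v(A_{t_{j+1}})\quad(j<J),$$
so that $\sum_ju_j=v(A_{t_0})$. The public vectors $G_J(t_J)$ and $G_j(t_j)-G_j(t_{j+1})$ have the form $u_j+\xi_j$. The clock does not use the measurements. Hence, given the clock, $\xi_j$ is a centered Gaussian with covariance at most $2\nu_j^2I$.

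Let $P=\mathrm{conv}\{\pm v_x:x\in X\}$ and $R_j=2^{j+1}m+2h$. Let $\hat u_j$ be the Euclidean projection of $u_j+\xi_j$ onto $R_jP$. The answer is $\sum_j\hat u_j$.

*Error.* Condition on a good clock. For $j<J$, the readings at $t_{j+1}$ and $t_j$ differ by at most $2^{j+1}-1$. By (7), the mass deleted between these times is at most $R_j$, so $u_j\in R_jP$. This also holds for $j=J$, because $R_J\ge N$. In the same way, $\|v(A_t)-v(A_{t_0})\|\le m+2h=\tilde O(N^{1/3})$.

Projection onto a convex set that contains $u_j$ gives $\|\hat u_j-u_j\|^2\le\langle\xi_j,\hat u_j-u_j\rangle$. So the squared error is at most both $\|\xi_j\|^2$ and $2R_j\max_x|\langle\xi_j,v_x\rangle|$. By the Gaussian maximal inequality,
$$\mathbb E\|\hat u_j-u_j\|^2=\tilde O\big(\min\{d\nu_j^2,\ R_j\nu_j\}\big).$$
At every level, $R_j\nu_j^2\le2^{J+1}(m+h)/\rho=\tilde O(N)$. The minimum is therefore at most
$$(d\nu_j^2)^{1/3}(R_j\nu_j)^{2/3}=d^{1/3}(R_j\nu_j^2)^{2/3}=\tilde O(d^{1/3}N^{2/3}).$$
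It is also $\tilde O(N)$, since $\nu_j\ge1$. Summing over the $O(\Lambda)$ levels gives both bounds.

If the clock is not good, the error is still at most $N+\sum_jR_j=\tilde O(N)$. This case adds $\tilde O(1)$ to the mean squared error. ∎

**Proof of the Upper Bound in Theorem 1.** Let $p=\lfloor\log_2N\rfloor$. For $0\le j\le p$, let $V_j$ be a subspace of dimension less than $2^j$ that attains $w_{2^j}$. Put $Z_j=V_0+\dots+V_j$ and $Z_{p+1}=\mathbb R^k$.

Let $\Pi_j$ be the orthogonal projection onto $Z_{j+1}\cap Z_j^\perp$. These projections sum to the identity, because $Z_0=\{0\}$. They satisfy $\|\Pi_ja_x\|\le w_{2^j}$, and $\Pi_j$ has rank less than $2^{j+1}$ for $j<p$.

For each $j$, write $s=2^j$ and track the vectors $v_x=\Pi_ja_x/w_s$ in the range of $\Pi_j$. Parts with $w_s=0$ are omitted. Multiplying each estimate by $w_s$ and adding gives an estimate of $Q(D_t)$. Put $S'=S/(C\Lambda^2)$.

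- If $j<p$ and $s\le S'$, use Lemma 4. The error contribution is $\tilde O(\sqrt s\,w_s)$. These parts have total dimension at most $4S'$, so they fit in $S$ bits.
- If $j<p$ and $s>S'$, use Lemma 5. The contribution is $\tilde O(\sqrt s\,w_s\min\{\sqrt T,(N/s)^{1/3}\})$.
- If $j=p$, use Lemma 5. Since $s>N/2$, the contribution is $\tilde O(\sqrt N\,w_s)=\tilde O(\sqrt s\,w_s)$.

Each of the $O(\Lambda)$ contributions is $\tilde O(\Phi(S'))$. Every record's total charge is $O(\Lambda^3\rho)\le1/(64L^2)$, so Lemma 3 gives privacy. ∎

## 6 Evaluation on Standard Workloads

We evaluate Theorem 1 with uniform budgets $\varepsilon\le1$, at most $n$ records at a time, and $T\ge N=\varepsilon n\ge1$.

**Histograms.** Let $|X|=d\le N$, and let the $q(x)$ be the standard basis vectors. Their squared distances to a subspace $V$ sum to $d-\dim V$. Hence $1-(s-1)/d\le\varepsilon^2w_s^2\le1$ for $s\le d$, and $w_s=0$ for $s>d$. The optimal root-mean-square error per bin is therefore
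$$\tilde\Theta\Big(\big(n/(d\varepsilon^2)\big)^{1/3}\Big)\ \text{ if }S\le\frac{c\,d}{\log_2^4(2T)},\qquad\tilde\Theta(1/\varepsilon)\ \text{ if }S\ge Cd\Lambda^2.$$
Secret state brings no polynomial gain until there is nearly one bit per bin. The case $d=1$ gives the last two rows of Fig. 1.

**Thresholds and Halfspaces.** Fix a dimension $D$. Let $X$ be a regular grid in $[0,1]^D$ with $|X|\ge4N$. Draw a halfspace $\{x:\langle\theta,x\rangle\le u\}$ with $\theta$ uniform on the unit sphere and $u$ uniform on $[-\sqrt D,\sqrt D]$. We measure the root-mean-square error of its count.

This is a finite workload, with one coordinate for each subset that a halfspace cuts out, scaled by the square root of its probability. For $D=1$ it consists of threshold queries. It satisfies $\|q(x)-q(x')\|^2=c_D\|x-x'\|$ for a constant $c_D>0$.

We claim that $\varepsilon w_s=\Theta(s^{-1/(2D)})$ for $s\le N$, with constants depending on $D$. For the upper bound, the case $s=1$ is immediate. For $s\ge2$, take the span of the vectors of $s-1$ grid points with covering radius $O(s^{-1/D})$.

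For the lower bound, take $4s$ grid points at mutual distances at least $h=\Omega(s^{-1/D})$. Whenever $\sum_iz_i=0$,
$$\Big\|\sum_iz_iq(x_i)\Big\|^2=-\frac{c_D}2\sum_{i,j}z_iz_j\|x_i-x_j\|.$$
So the distance matrix has at most one positive eigenvalue. Ball [2] proved that all eigenvalues of the distance matrix of $h$-separated points in $\mathbb R^D$ have absolute value $\Omega(h)$. The displayed form is thus $\Omega(h\|z\|^2)$ on a subspace of dimension $4s-2\ge2s$.

It follows that the matrix with columns $q(x_i)$ has $2s$ singular values of size $\Omega(\sqrt h)$. The squared distances of its $4s$ columns to any subspace of dimension less than $s$ then sum to $\Omega(sh)$. This proves the claim. Figure 2 gives the resulting errors.

| Dimension | Optimal error for $0\le S\le N$ |
|---|---|
| $D=1$ | $\tilde\Theta\big(N^{1/3}(S+1)^{-1/3}/\varepsilon\big)$ |
| $D=2$ | $\tilde\Theta\big(N^{1/3}(S+1)^{-1/12}/\varepsilon\big)$ |
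| $D\ge3$ | $\tilde\Theta\big(N^{1/2-1/(2D)}/\varepsilon\big)$ |

**Fig. 2.** Halfspace counting. From dimension three on, a system with no secret state matches the optimal static error up to polylogarithmic factors.

## 7 Related Work

ProPer [10] introduced the tracking of per-user budgets, and Feldman and Zrnic [12] developed individual accounting for Rényi DP. UniTraX [17] made the tracking state public. Our model takes its budget column, timestamps and batch updates from that work. To our knowledge, the optimal error of each workload had not been characterized under any bound on secret state, including zero.

Nikolov, Talwar and Zhang [20] and Nikolov [19] characterized the Euclidean error of static linear workloads up to polylogarithmic factors. For uniform budgets, the case $T=1$ of Theorem 1 is a form of their results. Orthogonal decompositions, restricted invertibility and denoising by projection come from that line of work.

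Tree aggregation is due to Dwork et al. [8] and Chan et al. [3]. Qiu and Yi [21] convert static mechanisms into fully dynamic ones with polylogarithmic loss and no restriction on secret state. Grouping records by dyadic arrival intervals is standard in this literature. Jain et al. [15] prove cube-root lower bounds for certain nonlinear statistics. Those bounds hold with unlimited memory, whereas our additional factor disappears with enough memory.

Pan-privacy [1, 8] exposes the state of an algorithm that sees each input once. Our systems may reread every surviving record. Dwork, Naor and Vadhan [9] study stateless mechanisms, and Cohen et al. [4] study retroactive ones. Both restrict how answers depend on history but allow persistent secret coins. We allow any dependence on public history and count such coins as secret state. Neel et al. [18] distinguish algorithms with and without secret state in machine unlearning.

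Dinur et al. [6] and Epasto, Lyu and Manurangsi [11] prove space lower bounds for particular private tasks. The former uses cryptographic assumptions, and the latter concerns users who contribute many updates. Dvijotham et al. [7] study memory-efficient generation of correlated noise. Our lower bound covers all linear workloads, involves only one arrival and one departure per record, and does not assume additive noise.

Threshold tests that need no persistent secret and pay only when they fire go back to Hardt and Rothblum [13]. They were developed by Kaplan et al. [16] and Cohen and Lyu [5]. Controlling a variance by repeated doubling is classical for mixing sequences [14], and Step 3 is a direct-sum argument of the kind used in information complexity. The main new ingredients here are the clipped shift test, which tolerates inverse-polylogarithmic dependence at every time, and the multiscale public tracker of Lemma 5.

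## 8 Conclusion and Future Work

For systems that read only the current database, we determined how secret state trades against root-mean-square error under approximate DP. The result covers every fixed linear workload on a finite domain with budgets at most 1, and it is tight up to polylogarithmic factors in both quantities. The widths of the workload decide whether public state has a cost and how many secret bits remove it.

Several questions remain. We do not characterize the maximum error over queries, adaptively chosen workloads, or pure DP with $S>0$. Our lower bound uses batch updates, and the trade-off for one update per step may differ. It also concerns unbounded analysts. Against efficient analysts, a system could keep one cryptographic key and publish the rest of its state in encrypted form.
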